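# Detectability of time-independent semilinear parabolic equations: the second eigenvalue is the threshold in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite horizon control with local observation requires that a state whose observation is square integrable be square integrable itself. We study this property for symmetric diffusion and time-independent nonlinearities with $\partial_yf\ge-\Lambda$. In dimensions up to three it holds if $\Lambda$ is below the second eigenvalue $\lambda_2$ of the unobserved region. For the Laplacian in a smooth three-dimensional domain, with a smooth interior observation set whose complement is connected, this bound is sharp. For every $\Lambda>\lambda_2$ we construct a nonlinearity $b(x)y^7-m(x)y$ and an open set of initial data whose solutions grow exponentially, while their observations are square integrable. The finite horizon problems then need not approximate the infinite horizon problem, even in value.

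**AMS subject classifications.** 35B40, 35K58, 49J20, 93B07

**Key words.** Semilinear parabolic equations, detectability, infinite horizon, degenerate absorption, screening.

## 1. Introduction.

We ask how far the detectability hypothesis of Casas and Kunisch [3] can be weakened when the nonlinearity does not depend on time. We first describe the setting and the results, and then turn to related work. The state equation is
$$
\begin{cases}\partial_ty+Ay+f(x,y)=g+u\chi_\omega&\text{in }Q=\Omega\times(0,\infty),\\ \partial_{n_A}y=0\ \text{ on }\Gamma\times(0,\infty),\qquad y(0)=y_0\in L^\infty(\Omega).\end{cases}\tag{1.1}
$$
Here $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded domain with Lipschitz boundary $\Gamma$. The operator $A$ is associated with the form $a(v)=\int_\Omega\sum a_{ij}\partial_iv\,\partial_jv\,dx$, whose coefficients are bounded, symmetric and uniformly elliptic. We take $g\in L^2(Q)\cap L^p(0,\infty;L^2(\Omega))$ with $2\le p<\infty$ and $p>4/(4-n)$. The Carathéodory function $f$ is $C^1$ in $y$ and, for some $\Lambda\ge0$ and all $M$,
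$$
f(x,0)=0,\qquad \partial_yf\ge-\Lambda,\qquad |\partial_yf(x,y)|\le C_M\ \text{ for }|y|\le M.\tag{1.2}
$$

Let $\omega,\omega_s\subset\Omega$ have positive measure, and let $Q_s=\omega_s\times(0,\infty)$, $y_d\in L^2(Q_s)$ and $\nu>0$. The control problem is
$$
\text{(P)}\qquad\min_{(y,u)\in\mathcal A_{ad}}J(y,u)=\frac12\|y-y_d\|^2_{L^2(Q_s)}+\frac\nu2\|u\|^2_{L^2(\omega\times(0,\infty))}.
$$
The set $\mathcal A_{ad}$ consists of the solutions of (1.1) with $y\in W(0,\infty)\cap L^\infty(Q)$ and $u\in\mathcal U_{ad}$. Here $\mathcal U_{ad}$ is the set of square integrable controls with values in a bounded, closed, convex set $K_{ad}\subset L^2(\omega)$ containing $0$. The same problem on $(0,T)$ is called $(\mathrm P_T)$.

In [3], where $f$ may also depend on time, it is assumed that a bounded operator $K$ and a number $\sigma_0>0$ satisfy
$$
\tfrac12a(v)-\Lambda\|v\|^2+(K(v|_{\omega_s}),v)\ge\sigma_0\|v\|^2\qquad\forall v\in H^1(\Omega).\tag{1.3}
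$$
This gives the detectability property
$$
u\in\mathcal U_{ad}\ \text{ and }\ y|_{Q_s}\in L^2(Q_s)\quad\Longrightarrow\quad y\in W(0,\infty)\cap L^\infty(Q),\tag{1.4}
$$
and with it the solvability of (P) and the convergence of $(\mathrm P_T)$; see [3, Theorems 2.2, 2.3 and 5.1].

Let $\lambda_1\le\lambda_2$ be the first two min–max values of $a(v)/\|v\|^2$ on $\{v\in H^1(\Omega):v=0\text{ a.e. in }\omega_s\}$. Hypothesis (1.3) forces $\Lambda<\lambda_1/2$. We prove the following.

- If $\Lambda<\lambda_2$, then (1.4) holds. For feasible problems, so do solvability and finite horizon convergence. The gain can be large: for $n\ge2$ and a shrinking ball $\omega_s$ we have $\lambda_1\to0$, while $\lambda_2$ is at least the first positive Neumann eigenvalue.
- Let $n=3$ and $A=-\Delta$. Let $\Omega$ and $\omega_s\Subset\Omega$ be smooth, with $\Omega\setminus\bar\omega_s$ connected. For every $\Lambda>\lambda_2$ there is a nonlinearity $b(x)y^7-m(x)y$ satisfying (1.2) for which (1.4) fails on an open set of initial data. For suitable data, $\min(\mathrm P_T)=0<\inf(\mathrm P)<\infty$ for all $T$.

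We do not decide the case $\Lambda=\lambda_2$, nor whether $\lambda_2$ is sharp for $n\le2$.

Linear theory does not detect this failure. For the Laplacian, every equation with a bounded potential is observable from any open set [6]; see [11] for measurable sets and [4] for abstract linear detectability. These estimates depend on the size of the potential, and so apply to states already known to be bounded. In receding horizon control with partial penalization, the sensors can be chosen sufficiently numerous for the given dynamics [2]. Here the observation set is fixed.

In our example the absorption vanishes on two connected sets, one carrying a growing positive state and the other a growing negative state. They send pairs of very thin parallel wires toward $\omega_s$. The fields of a pair almost cancel, and the pair acts on its surroundings like a grounded conductor. As the state grows it fills ever thinner wires, and so builds ever finer cages around $\omega_s$.

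Several ingredients are classical. Growth in regions without absorption is known from the degenerate logistic equation [5, 1], and screening by grounded wires was analyzed in [10]. We also use the universal bounds of Keller and Osserman [7, 9] and a growth lemma in the manner of Landis [8].

Section 2 treats $\Lambda<\lambda_2$. The example is constructed in Section 3. Its growth is established in Section 4, and the decay of its observation in Section 5.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and set $v^\pm=\max\{\pm v,0\}$, $Q_T=\Omega\times(0,T)$ and $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$. A function is subcaloric if $\partial_tv-\Delta v\le0$ weakly.

## 2. Detectability below the second eigenvalue.

Put $G=g+u\chi_\omega$. Equation (1.1) has a unique solution in $W(0,T)\cap L^\infty(Q_T)$ for every finite $T$. Testing with $\pm y^\pm$ gives
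$$
\frac12\frac d{dt}\|y^\pm\|^2+a(y^\pm)\le\Lambda\|y^\pm\|^2+\|G\|\,\|y^\pm\|.\tag{2.1}
$$
Since $(\partial_t+A-\Lambda)|y|\le|G|$, the $L^2$–$L^\infty$ estimate for $e^{-tA}$ yields
$$
\|y(t)\|_\infty\le C\big(\|y(t-1)\|+\|G\|_{L^p(t-1,t;L^2(\Omega))}\big),\qquad t\ge1.\tag{2.2}
$$
For $t\le1$ there is an analogous bound in terms of $\|y_0\|_\infty$.

**Theorem 2.1.** *Assume (1.2) with $\Lambda<\lambda_2$. For $0<T\le\infty$ set*
$$
\mathcal N=\|y_0\|_\infty+\|G\|_{L^2(Q_T)}+\|G\|_{L^p(0,T;L^2(\Omega))}+\|y\|_{L^2(\omega_s\times(0,T))}.
$$
*For every $\mathcal N_0$ there is a constant $C$, independent of $T$, such that $\mathcal N\le\mathcal N_0$ implies*
$$
\|y\|_{W(0,T)}+\|y\|_{L^\infty(Q_T)}\le C\mathcal N .
$$

*Proof.* All constants will depend on $f$ only through the constants in (1.2). These do not increase when $y$ is multiplied by $\mathcal N_0/\mathcal N\ge1$ and $f$ is rescaled accordingly. It therefore suffices to bound the left-hand side by a constant. We may assume $2<T<\infty$. The bound on $(0,2)$ follows from (2.1), (2.2) and the equation.

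*Step I - The energy.* Let $E(v)=\frac12a(v)+\int_\Omega\int_0^{v}f(x,s)\,ds\,dx$. There is a time in $(0,1)$ at which $E(y)\le C$. From then on $y$ is continuous in $H^1(\Omega)$, because $a$ is symmetric, and $\frac d{dt}E(y)+\frac12\|\partial_ty\|^2\le\frac12\|G\|^2$. Since $2E(v)\ge a(v)-\Lambda\|v\|^2$,
$$
\int_1^t\|\partial_ty\|^2\,ds+a(y(t))\le\Lambda\|y(t)\|^2+C,\qquad t\ge1.\tag{2.3}
$$
For $t\ge2$ it follows that
$$
\|y(t)\|^2_{L^2(\omega_s)}\le\int_{t-1}^t\Big(\|y\|^2_{L^2(\omega_s)}+2\|y\|_{L^2(\omega_s)}\|\partial_ty\|\Big)ds\le C(1+\|y(t)\|).\tag{2.4}
$$

*Step II - A large state keeps its dominant sign.* Fix $\Lambda<\lambda'<\lambda<\lambda_2$. For large $k$, the second eigenvalue of $a_k(v)=a(v)+k\|v\|^2_{L^2(\omega_s)}$ on $H^1(\Omega)$ is at least $\lambda$. Otherwise compactness would give a two-dimensional space of functions vanishing in $\omega_s$ on which $a(v)\le\lambda\|v\|^2$. Fix such a $k$.

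By (2.3) and (2.4), for a sufficiently large constant $R>\max_{[0,2]}\|y\|$,
$$
\|y(t)\|\ge R\quad\Longrightarrow\quad a_k(y(t))\le\lambda'\|y(t)\|^2.\tag{2.5}
$$
Let $I$ be an interval on which $\|y\|\ge R$, with equality at its left end. The two sets $\{t\in I:a_k(y^\pm)<\lambda\|y^\pm\|^2\}$ are relatively open. They cover $I$ by (2.5), and they are disjoint by the min–max principle. Hence one of them is empty, say the one for $y^-$. Then (2.1) gives
$$
\int_I\|y^-\|^2\,dt\le C.\tag{2.6}
$$
Moreover $\lambda\|y^-\|^2\le\lambda'\|y\|^2$ on $I$. By (2.5) and the embedding $H^1(\Omega)\subset L^4(\Omega)$,
$$
(1-\lambda'/\lambda)\|y\|^2\le\|y^+\|^2\le|\Omega|+C\,|\{y(t)\ge1\}|^{1/2}\|y\|^2.
$$
If $R$ was chosen large enough, the set $S_t=\{y(t)\ge1\}$ thus has measure at least $c>0$ for $t\in I$.

*Step III - Boundedness.* With $C_1$ from (1.2), the function $\zeta=\min\{y,1\}$ satisfies
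$$
\partial_t\zeta+A\zeta+C_1\zeta\ge-|G|-(C_1+\Lambda)y^-,\qquad \zeta(t)\ge\chi_{S_t}-y^-(t).
$$
By Poincaré's inequality, $e^{-\tau A}\chi_{S_t}$ converges to its mean in $L^2(\Omega)$, uniformly in $t$. So there is $\tau_0$ such that $\int_{\omega_s}e^{-\tau A}\chi_{S_t}\,dx\ge c$ for $\tau\ge\tau_0$ and $t\in I$.

Apply Duhamel's formula to $\zeta$, integrate over $\omega_s\times(t+\tau_0,t+\tau_0+1)$, and bound $y^-$ at later times by (2.1). This gives
$$
1\le C\|y^-(t)\|^2+C\int_t^{t+\tau_0+1}\Big(\|G\|^2+\|y\|^2_{L^2(\omega_s)}\Big)ds
$$
for $t\in I$ with $t+\tau_0+1\le T$. Integrating in $t$ and using (2.6), we obtain $|I|\le C$. Now (2.1) bounds $\|y\|$ on $I$, and (2.2) gives $\|y\|_{L^\infty(Q_T)}\le M$ with $M$ independent of $T$.

*Step IV - Integrability.* We claim that, uniformly for potentials with $-\Lambda\le V\le C_M$,
$$
\|v\|_{H^1(\Omega)}\le C\big(\|Av+Vv\|+\|v\|_{L^2(\omega_s)}\big)\qquad\forall v\in D(A).
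$$
If not, compactness gives such a potential $V$ and a function $v\ne0$ with $Av+Vv=0$ and $v|_{\omega_s}=0$. Since $a(v^\pm)\le\Lambda\|v^\pm\|^2$ and $\Lambda<\lambda_2$, the function $v$ has one sign, say $v\ge0$. Then $v\ge e^{-C_M\tau}e^{-\tau A}v$. For large $\tau$ the right-hand side has positive integral over $\omega_s$, a contradiction.

We apply the claim to $y(t)$ with $V=\int_0^1\partial_yf(x,\theta y)\,d\theta$. By (2.3) and Step III, $\partial_ty$ is bounded in $L^2(\Omega\times(1,T))$, and the theorem follows. ∎

**Corollary 2.2.** *Let $\Lambda<\lambda_2$ and $\mathcal A_{ad}\neq\emptyset$. Then (P) has a solution and $\min(\mathrm P_T)\to\min(\mathrm P)$. If $T_k\to\infty$ and $(y_k,u_k)$ solves $(\mathrm P_{T_k})$, then there is a solution $(y,u)$ of (P) such that, along a subsequence,*
$$
\|y_k-y\|_{W(0,T_k)}+\|y_k-y\|_{L^\infty(Q_{T_k})}+\|u_k-u\|_{L^2(\omega\times(0,T_k))}\to0.
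$$

*Proof.* We adapt the proof of [3, Theorem 5.1]. Since $\min(\mathrm P_T)\le\inf(\mathrm P)$, Theorem 2.1 bounds $y_k$ uniformly. After extension by zero, a subsequence of $(y_k,u_k)$ converges weakly in $L^2$. By compactness on bounded time intervals, the limit $(y,u)$ belongs to $\mathcal A_{ad}$.

Lower semicontinuity shows that this limit is optimal and that the costs converge. Hence $y_k|_{Q_s}$ and $u_k$ converge strongly in $L^2$. As $K_{ad}$ is bounded, $u_k$ also converges in $L^p(0,\infty;L^2(\omega))$. This gives the asserted convergence on each fixed interval $(0,S)$.

Finally, (2.2) gives $\|y(S)\|_\infty\to0$ as $S\to\infty$. Theorem 2.1 with initial time $S$ therefore makes the norms on $(S,T_k)$ arbitrarily small when $S$, and then $k$, are large. ∎

## 3. Construction of the example.

From now on $n=3$, the open sets $\Omega$ and $\omega_s\Subset\Omega$ are smooth, and $\Omega\setminus\bar\omega_s$ is connected. We consider
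$$
\partial_ty-\Delta y+b(x)|y|^{q-1}y=m(x)y+u\ \text{ in }Q,\qquad\partial_ny=0,\qquad y(0)=y_0.\tag{3.1}
$$

**Theorem 3.1.** *Let $\Lambda>\lambda_2$, $q>3$ and $0<\sigma<\frac{q-3}{q-1}$. There are measurable functions $b:\Omega\to\{0,1\}$ and $m:\Omega\to[0,\Lambda]$, a number $\gamma>0$, and a nonempty open set of initial data in $L^\infty(\Omega)$ whose solutions of (3.1) with $u=0$ satisfy*
$$
\lim_{t\to\infty}e^{-\gamma t}\|y(t)\|>0,\qquad\sup_{t>0}\,(1+t)^{\sigma}\|y(t)\|_{L^\infty(\omega_s)}<\infty .
$$

For $q>5$, in particular for $q=7$, we can take $\sigma>1/2$. Then (1.4) fails.

**Corollary 3.2.** *Take such a nonlinearity with $\sigma>1/2$, and let $\omega=\Omega$ and $g=0$. There are $y_0\in C_c^\infty(\Omega)$ and $y_d\in L^2(Q_s)\cap L^\infty(Q_s)$ such that, for $K_{ad}=\{v:|v|\le k\}$ with $k$ large and every $\nu>0$,*
$$
\min(\mathrm P_T)=0<\inf(\mathrm P)<\infty\qquad\forall T<\infty .
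$$
*The optimal states of $(\mathrm P_T)$ satisfy $\|y_T\|_{L^2(Q_T)}\to\infty$.*

These data satisfy all the standing assumptions of [3] except detectability. Stabilizability holds because $\omega=\Omega$.

Set $\beta=2/(q-1)<1$ and fix an integer $N\ge30$ with $1-\beta-23/N\ge\sigma$. Open sets are understood relative to $\bar\Omega$. For an open set $W$, let $H(W)$ be the closure in $H^1(\Omega)$ of the Lipschitz functions compactly supported in $W$. Let $\lambda(W)$ be the least Rayleigh quotient on $H(W)$. Put $\rho=\operatorname{dist}(\cdot,\omega_s)$.

### 3.1. The two reservoirs.

A second eigenfunction $\psi$ of $\Omega\setminus\bar\omega_s$ changes sign. For small $\eta>0$, both functions $(\pm\psi-\eta)^+$ have Rayleigh quotient below $\Lambda$. Hence there are connected open sets $W_\pm$ with $\lambda(W_\pm)<\Lambda$ such that $\bar W_+$, $\bar W_-$ and $\bar\omega_s$ are disjoint. Fix $r_0<1/5$ so that $\{0<\rho\le5r_0\}$ is a smooth collar in $\Omega\setminus(\bar W_+\cup\bar W_-)$.

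Choose a finite $\eta_0$-dense set of points $\xi_i\in\partial\omega_s$, with outer normals $\mathbf n_i$. Put $o_i=\xi_i+2r_0\mathbf n_i$. Choose pairwise distinct points $z_i^\pm\in\{\rho=3r_0\}$ within $\eta_0$ of $\xi_i+3r_0\mathbf n_i$.

We take $\eta_0<r_0/10$ so small that the following holds. Any segment of length at least $r_0/2$ lying within $2\eta_0$ of $[\xi_i,\xi_i+3r_0\mathbf n_i]$ makes an angle less than $1/20$ with $\mathbf n_i$, and outside $\omega_s$ the function $\rho$ increases along it with slope at least $1/2$.

Next fix $r_1<\eta_0$ so small that, for $o\in B(o_i,r_1)$, the angle between $z_i^+-o$ and $z_i^--o$ is bounded below, and each segment $[o,z_i^\pm]$ stays at distance $3r_1$ from all the other points $z$.

Join the outermost point of each ball $\bar B(z_i^\pm,r_1)$ to $W_\pm$ by a smooth arc in $\Omega\cap\{\rho\ge3r_0+r_1\}$. In three dimensions, arcs of opposite signs can be chosen disjoint. They have zero capacity, and removing them does not disconnect an open set. Thus $W_\pm$ minus the opposite arcs contains a compact connected set that meets the arcs of its own sign and supports a function with Rayleigh quotient below $\Lambda$.

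Thickening these compact sets and the arcs gives connected open sets $V_\pm$ with disjoint closures and the following properties:

- their relative boundaries are smooth and transversal to $\Gamma$;
- $\lambda(V_\pm\cap\{\rho>4r_0\})<\Lambda$;
- within $\{\rho\le3r_0\}$, the set $V_\pm$ coincides with $\bigcup_iB(z_i^\pm,r_1)$.

### 3.2. The cables.

For $j\ge j_0$, with $j_0$ large, set
$$
h_j=2^{-j},\qquad\varepsilon_j=h_j^N,\qquad\mathcal L_j=\Big\{\frac1{2j+1}\le\rho\le\frac1{2j}\Big\}.
$$
We omit the index $j$ when possible. Take a maximal $h$-separated subset of $\mathcal L_j$. It has at most $Ch^{-3}$ points, the *endpoints of generation $j$*.

For each endpoint $\hat x$, choose $i$ with $|\hat x-\xi_i|\le2\eta_0$ and a base point $o\in B(o_i,r_1)$. Define
$$
\ell=|\hat x-o|\in[r_0,3r_0],\quad\tau=\frac{\hat x-o}{\ell},\quad \tau_\pm=\frac{z_i^\pm-o}{|z_i^\pm-o|},\quad\ell_\pm=|z_i^\pm-o|-\frac{r_1}2 .
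$$
The *skeleton* is the union of $[o,\hat x]$ and the two segments $[o,o+\ell_\pm\tau_\pm]$. Its $h^9$-neighborhood is the *sleeve*.

**Lemma 3.3.** *For large $j_0$, the base points can be chosen so that all sleeves are pairwise disjoint.*

*Proof.* Fix a point $z$ and a line. Suppose that some point of $[z,o]$, at distance at least $\delta_1$ from $z$, is within $\delta_2$ of the line. Then $o$ lies within $C\delta_2/\delta_1$ of a fixed plane through $z$ and the line. Such base points therefore have measure at most $C\delta_2/\delta_1$.

We choose the base points one at a time, in order of generation. We also require each skeleton of generation $j$ to stay at distance $h_j^5$ from the other endpoints of that generation. Each such endpoint excludes a set of measure at most $Ch_j^4$: take $z=\hat x$, $\delta_1=h_j/2$ and $\delta_2=h_j^5$.

An earlier skeleton of generation $k\le j$ is at distance at least $h_k^5$ from $\hat x$. For $k<j$ this holds because $\rho\ge1/(2k+1)$ on that skeleton. Keeping distance $2h_k^9$ from it excludes a set of measure at most $Ch_k^4$: take $z=\hat x$ with $\delta_1=h_k^5/2$, and $z=z_i^\pm$ with $\delta_1=r_1/2$.

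The total excluded measure is at most $C\sum_{k\ge j_0}h_k$, which is less than $|B(o_i,r_1)|$ for large $j_0$. ∎

For each skeleton, choose a unit vector $\mathbf e$ orthogonal to $\tau$ and to $\tau_+-\tau_-$. Put $o_\pm=o\pm(\varepsilon/h)\mathbf e$. The *cable* has a positive and a negative half. Each half is the union of a *wire* and a *funnel*, given respectively by
$$
\bigcup_{0\le s\le\ell}B(o_\pm+s\tau,\varepsilon)\qquad\text{and}\qquad\bigcup_{0\le s\le\ell_\pm}B(o_\pm+s\tau_\pm,\,2\varepsilon+h^{10}s).
$$
The cable lies within $Ch^{10}$ of its skeleton. Let $U_\pm$ be the union of $V_\pm$ and all halves of that sign. Set
$$
U=U_+\cup U_-,\qquad d=\operatorname{dist}(\cdot,\bar\Omega\setminus U).
$$

**Lemma 3.4.** *For large $j_0$, the sets $U_\pm$ are open, connected and disjoint, and the following hold.*

(i) *We have $\operatorname{dist}(V_\pm,U_\mp)>0$. On the half of sign $\pm$ of any cable, $\operatorname{dist}(\cdot,U_\mp)\ge c\varepsilon/h$. At the points of this half outside $V_\pm$, also $d\le Ch\operatorname{dist}(\cdot,U_\mp)$.*

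(ii) *$|B(x,r)\cap\Omega\setminus U|\ge cr^3$ for all $x\in\bar\Omega\setminus U$ and $0<r\le1$.*

*Proof.* The vector $\mathbf e$ is almost orthogonal to the plane spanned by $\tau_\pm$, and $\tau$ is almost opposite to both $\tau_\pm$. Hence the funnel ball with parameter $s$ is at distance at least $c(\varepsilon/h+s)$ from the opposite half. A wire is at distance at least $c\varepsilon/h$ from it. Other cables are at distance at least $h^9/2$, and the opposite reservoir is at a fixed positive distance. Comparing these distances with the radii proves disjointness and (i). Each funnel ends in its reservoir, so $U_\pm$ is connected.

A wire leaves its funnel, and a funnel enters its reservoir, at angles bounded away from zero. The two halves of a cable are much farther apart than they are thick. Thus (ii) holds for the union of $V_+$, $V_-$ and any single cable, with a constant independent of the cable and of $j_0$.

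If a cable with $h^9>8r$ meets $B(x,r)$, its sleeve contains this ball. So there is at most one such cable. Any other cable meeting $B(x,r)$ occupies volume at most $Ch^{20}r$ in it, while its sleeve occupies at least $ch^{18}r$ of $B(x,Cr)$. Since the sleeves are disjoint, these cables together occupy at most $Ch_{j_0}^2r^3$ of $B(x,r)$. This proves (ii). ∎

### 3.3. The coefficients.

Let $b=\chi_{\Omega\setminus U}$. Let $m$ equal a constant $m_\pm$ on $V_\pm\cap\{\rho>4r_0\}$ and vanish elsewhere.

The largest eigenvalue of $\Delta+m$ on $H(U_\pm)$ depends continuously on $m_\pm$. It is nonpositive for $m_\pm=0$ and positive for $m_\pm=\Lambda$. We choose $m_\pm\in(0,\Lambda]$ so that both eigenvalues equal the same number $\gamma>0$. Let $\phi_\pm$ be the corresponding $L^2$-normalized eigenfunctions, positive on $U_\pm$.

Write $e^{tL}$ for the semigroup of $\Delta+m$ with form domain $H(U)$, with functions extended by zero outside $U$. The spectral gap and $L^2$–$L^\infty$ smoothing give $\gamma'<\gamma$ such that
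$$
\Big\|e^{tL}v-e^{\gamma t}\sum_\pm(v,\phi_\pm)\phi_\pm\Big\|_\infty\le Ce^{\gamma't}\|v\|_\infty,\qquad t\ge0 .\tag{3.2}
$$

## 4. Growth of the state.

Let $\mathcal C_r(x,t)=(B(x,r)\cap\bar\Omega)\times(t-r^2,t]$. Solutions of (3.1) with bounded data are continuous for $t>0$. If $|u|\le k$, each of $v=y^+,y^-,|y|$ is a weak Neumann subsolution of
$$
\partial_tv-\Delta v+bv^q\le\Lambda v+k.\tag{4.1}
$$

**Lemma 4.1.** *There are $\alpha,C>0$ with the following property. If $v\ge0$ satisfies (4.1) in $\mathcal C_r(x,t)$, where $0<\delta\le r\le1$ and $d(x)\le\delta$, then*
$$
v(x,t)\le C\Big((\delta/r)^\alpha\sup_{\mathcal C_r(x,t)}v+\delta^{-\beta}+k\Big).
$$

*Proof.* Let $\delta\le\varrho\le r/8$ and $M=\max\{\sup_{\mathcal C_{8\varrho}}v,\varrho^{-\beta},k\}$. By Bernoulli's inequality, $z=1-v/M\ge0$ satisfies
$$
\partial_tz-\Delta z+q\varrho^{-2}z\ge b\varrho^{-2}-\Lambda-1\quad\text{in }\mathcal C_{8\varrho}.
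$$
Consider the heat kernel of $B(x,8\varrho)\cap\Omega$, with the Dirichlet condition on the sphere and the Neumann condition on $\Gamma$. For small $\varrho$ it is at least $c\varrho^{-3}$ between points of $B(x,2\varrho)$, at times in $[\varrho^2,2\varrho^2]$. Lemma 3.4(ii) gives $\int_{B(x,2\varrho)\cap\Omega}b\ge c\varrho^3$.

Duhamel's formula now yields $z\ge c-C\varrho^2$ in $\mathcal C_\varrho$. Hence $\sup_{\mathcal C_\varrho}v\le(1-c/2)M$ whenever $\varrho$ is below a fixed constant. Iterating over $\varrho=\delta,8\delta,\dots$ proves the lemma. ∎

**Lemma 4.2.** *For bounded $y_0$ and $u$ there are numbers $\kappa_\pm(y_0,u)$ such that*
$$
e^{-\gamma t}y(t)\to\kappa_+\phi_++\kappa_-\phi_-\quad\text{in }L^\infty(\Omega).
$$
*On sets of uniformly bounded data, $\kappa_\pm$ are continuous for the distance of $L^2(\Omega)\times L^2(Q)$. There is $y_0\in C_c^\infty(\Omega)$ with $\kappa_+(y_0,0)>0>\kappa_-(y_0,0)$.*

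*Proof.* Put $M(t)=1+\|y\|_{L^\infty(Q_t)}$, so that $M(t+1)\le CM(t)$. Let $\vartheta=\beta/(\alpha+\beta)<1$. Lemma 4.1 with $r=1$ and $\delta=M(t)^{-1/(\alpha+\beta)}$ gives
$$
|y(x,t)|\le CM(t)^\vartheta\qquad\text{for }x\notin U,\ t\ge1.\tag{4.2}
$$
In $U$ the equation is linear. The comparison principle therefore yields
$$
\|y(t+s)-e^{sL}y(t)\|_\infty\le CM(t)^\vartheta,\qquad t\ge1,\ 0\le s\le1.\tag{4.3}
$$
Summing over unit time steps and using (3.2), we obtain for integers $l\ge1$
$$
e^{-\gamma l}M(l)\le CM(1)+C\sum_{1\le i<l}e^{-(1-\vartheta)\gamma i}\big(e^{-\gamma i}M(i)\big)^\vartheta .
$$
As $\vartheta<1$, this implies $M(t)\le CM(1)e^{\gamma t}$. The errors in (4.3), multiplied by $e^{-\gamma t}$, are then summable. With (3.2) this proves the convergence, together with
$$
|\kappa_\pm-e^{-\gamma l}(y(l),\phi_\pm)|\le CM(1)^\vartheta e^{-(1-\vartheta)\gamma l}.\tag{4.4}
$$
Thus $\kappa_\pm$ are uniform limits of continuous functions of the data.

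Finally let $u=0$ and $y_0=R(\psi_+-\psi_-)$, with $R\ge1$ and nonzero functions $0\le\psi_\pm\in C_c^\infty(V_\pm\cap\Omega)$. In a fixed neighborhood of $\bar\Omega\setminus U$, the function $|y|$ extended by zero to negative times satisfies (4.1). Hence (4.2)–(4.4) hold from time $0$, with constants independent of $R$. Therefore $\kappa_\pm=\pm R(\psi_\pm,\phi_\pm)+O(R^\vartheta)$, and it suffices to take $R$ large. ∎

## 5. Decay of the observation.

In this section $u=0$, and $y$ is any solution with $\kappa_+>0>\kappa_-$. By Lemma 4.2 the corresponding initial data form a nonempty open set, and the growth asserted in Theorem 3.1 holds. Constants may depend on $y$, but not on the cable or on the time $T\ge1$.

We use the Keller–Osserman bound in the following parabolic form: if $B(x,r)\subset\Omega$, then
$$
v\ge0,\quad\partial_tv-\Delta v+2^{1-q}v^q\le0\ \text{ in }\mathcal C_r(x,t)\quad\Longrightarrow\quad v(x,t)\le Cr^{-\beta}.\tag{5.1}
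$$
It follows by comparison with $Cr^\beta(r^2-|x'-x|^2)^{-\beta}+C(t'-t+r^2)^{-\beta/2}$. Where $b=1$ and $m=0$, it applies to the positive part of the difference of any two solutions.

**Lemma 5.1.** *There are $\theta,C>0$ such that, for every nonempty $F\subset\bar\Omega$, with $D=\min\{1,\operatorname{dist}(\cdot,F)\}$, and for $v\in\{y^+,y^-,|y|\}$,*
$$
\sup_{Q_T}D^\beta v\le C+\sup\{D(x)^\beta v(x,t):\ d(x)>\theta D(x)>0,\ 1\le t\le T\}.
$$
*An empty supremum is understood as zero.*

*Proof.* Let $M<\infty$ be the left-hand side. If $t\ge1$, $D(x)>0$ and $d(x)\le\theta D(x)$, apply Lemma 4.1 with $r=D(x)/2$ and $\delta=\theta D(x)$. This gives $D^\beta v\le C\theta^\alpha M+C\theta^{-\beta}$ at $(x,t)$. Choose $\theta<1/2$ with $C\theta^\alpha\le1/2$, and recall that $y$ is bounded for $t\le1$. ∎

Take $F=U_-$ and $v=y^-$. By Lemma 3.4(i), the points with $d>\theta D>0$ lie in $V_+$ or in finitely many positive halves. There $D$, and hence $d$, is bounded below. These points thus lie in a compact subset of $U_+$, on which $y>0$ for large $t$. Consequently, at all times,
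$$
y\ge-C_0\varepsilon^{-\beta}\quad\text{within distance }\varepsilon\text{ of the positive half of any cable.}\tag{5.2}
$$
The same holds for $-y$ and the negative half.

### 5.1. One cable.

We use the coordinate $s=(x-o)\cdot\tau$, the distance $r$ to the line $o+\mathbb R\tau$, and the distances $r_\pm$ to the axes of the wires. The funnels lie in $\{s\le2\varepsilon\}$. On the cylinder
$$
Z=\{r\le h^{10},\ 4\varepsilon\le s\le\ell+h^9/2\}
$$
and its $\varepsilon$-neighborhood, we have $m=0$, and $U$ consists of the two wires only.

Let $\mu=2.40\ldots$ be the first zero of the Bessel function $\mathrm J_0$, and set
$$
s_*=\min\{\ell,\gamma\varepsilon T/\mu\},\qquad x_*=o+s_*\tau,\qquad w=\varepsilon h^{-11}.
$$
The next lemma shows that at time $T$ both wires are filled up to $s_*$, with an error of at most $w$.

Let $P_1$ be a positive solution of $P_1''+P_1'/r=P_1^q$ on $(1,6)$ that blows up at $r=1$. It is obtained as the increasing limit of solutions with constant boundary values. By (5.1) and interior estimates, $P(r)=\varepsilon^{-\beta}P_1(r/\varepsilon)$ satisfies
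$$
P(r)+(r-\varepsilon)|P'(r)|\le C(r-\varepsilon)^{-\beta},\qquad\varepsilon<r\le5\varepsilon.\tag{5.3}
$$

**Lemma 5.2.** (a) *For every cable and $t\le T$, we have $|y|\le C\varepsilon^{-\beta}$ at the points of $Z$ where $\min r_\pm\ge2\varepsilon$ or $s\ge s_*+w$.*

(b) *Let the generation be large and $T\ge2/h$. If $T-1/h\le t\le T$, $8\varepsilon\le s\le s_*-w$ and $\varepsilon+\varepsilon^3\le r_\pm\le2\varepsilon$, then*
$$
|\pm y-P(r_\pm)|\le C\varepsilon+C\varepsilon^{-1-\beta}(r_\pm-\varepsilon).
$$

*Proof. Step I - Proof of (a).* Estimate (5.1) covers the points with $\min r_\pm\ge2\varepsilon$ or $s\ge\ell+2\varepsilon$. So we may assume $s_*<\ell$.

Let $0<\eta\le1$ and consider the cylinder $\{r_\pm<(1+\eta)\varepsilon,\ s_1<s<\ell+2\varepsilon\}$, where $s_1\ge4\varepsilon$. Suppose $|y|\le M$ on its section $s=s_1$ for $t\le T$. On the rest of its parabolic boundary, $|y|\le C(\eta\varepsilon)^{-\beta}$. Since $|y|$ is subcaloric, comparison with a harmonic function gives
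$$
|y|\le C(\eta\varepsilon)^{-\beta}+C\eta^{-1}M\,\mathrm J_0(\mu'r_\pm)e^{-\mu'(s-s_1)},\qquad\mu'=\frac{\mu}{(1+2\eta)\varepsilon}.
$$
First take $\eta=\varepsilon$, $s_1=4\varepsilon$ and $M=Ce^{\gamma T}$. At $s=s_*+w/2$ we have $\mu'(s-s_1)\ge\gamma T+\mu h^{-11}/2-C$. Together with (5.1), this gives $|y|\le C\varepsilon^{-2\beta}$ on that section for $r_\pm\le2\varepsilon$. A second application, with $\eta=1$ and $s_1=s_*+w/2$, proves (a).

*Step II - A lower bound on the surface of a wire.* We treat the positive half. By (5.2), $z=y+C_0\varepsilon^{-\beta}$ is nonnegative near this half, and it is caloric inside it.

The funnel ends in a fixed compact subset of $V_+$, where $y\ge ce^{\gamma t}$ for large $t$. A parabolic Harnack chain from there to $o_+$ needs $O(h^{-10}\log(1/\varepsilon))$ balls and time less than $1$. For large generations it gives
$$
z\ge M:=\exp(\gamma T-h^{-11})\quad\text{on }\bar B(o_+,\varepsilon)\times[T-1/h-2,T].
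$$
In $\{r_+<\varepsilon,\ 0<s<\ell\}$, compare $z$ on unit time intervals $(t_1,t_1+1)$ with the subcaloric function
$$
M\,\mathrm J_0(\mu r_+/\varepsilon)\Big(e^{-\mu s/\varepsilon}-e^{-\mu\ell/\varepsilon}-e^{-\mu^2(t-t_1)/\varepsilon^2}\Big).
$$
For $s\le s_*-w/2$ and $T-1/h-1\le t\le T$ we obtain
$$
z\ge\tfrac12e^{(\mu/2-1)h^{-11}}\mathrm J_0(\mu r_+/\varepsilon).
$$
Put $\delta=\varepsilon^8$. It follows that $z\ge\delta^{-\beta}$ at these points if $r_+\le\varepsilon-\delta$.

The function $\min\{z,\delta^{-\beta}\}$ is a nonnegative supersolution for $\partial_t-\Delta+\delta^{-2}$, also across the surface of the wire. The heat kernel lower bound at scale $\delta$ therefore gives
$$
y\ge c\varepsilon^{-8\beta}\quad\text{for }r_+=\varepsilon,\quad 4\varepsilon\le s\le s_*-\tfrac34w,\quad T-\tfrac1h-\tfrac12\le t\le T.\tag{5.4}
$$

*Step III - Proof of (b).* The function $P_*(r)=(1+\varepsilon^6)^\beta P((1+\varepsilon^6)r)$ solves the same equation as $P$. By (5.3), $P_*(\varepsilon)\le C\varepsilon^{-7\beta}$, and $|P-P_*|\le C\varepsilon$ on $[\varepsilon+\varepsilon^3,2\varepsilon]$.

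By (5.4) and the blow-up of $P$, both $(P_*-y)^+$ and $(y-P)^+$ vanish on the surface of the wire. Extended by zero inside it, they satisfy the differential inequality in (5.1) for $r_+<4\varepsilon$. They are therefore bounded by $C\varepsilon^{-\beta}$ for $r_+\le3\varepsilon$, on a slightly smaller range of $s$ and $t$ than in (5.4). The boundary Lipschitz estimate for subcaloric functions, at scale $\varepsilon$, improves this to $C\varepsilon^{-1-\beta}(r_+-\varepsilon)$. ∎

Call the closed $h^{11}$-neighborhood of $[o,x_*]$ the *tube* of the cable. We now show that a tube absorbs part of the surrounding field and emits very little.

**Lemma 5.3.** *Let the generation $j$ be large and $T\ge2/h$. Let $x_0$ lie on the boundary of the tube, with $s_0=s(x_0)\ge r_0/4$, and let $T-1/h+1\le t_0\le T$. If $|y|\le X$ on $\{r=h^{10},\ |s-s_0|\le h^9/4\}\times[t_0-1,t_0]$, then*
$$
|y(x_0,t_0)|\le(1-c/j)X+C\varepsilon^{1-\beta}h^{-22}.
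$$

*Proof.* Put $R=h^{10}$ and $Z_0=\{r<R,\ |s-s_0|<h^9/4\}$. In $Z_0$ the coefficient $b$ is invariant under the reflection that exchanges the wires. Let $y_e$ and $y_o$ be the even and odd parts of $y$. Since the absorption is odd and monotone, $|y_e|$ and $|y_o|$ are subcaloric.

On the domains used below, these functions are bounded by $C\varepsilon^{-\beta}$. To account for the ends of $Z_0$ and the initial time $t_0-1$, we add to each barrier the caloric function
$$
C\varepsilon^{-\beta}\mathrm J_0(r/R)\left(\frac{\cosh((s-s_0)/R)}{\cosh(1/(4h))}+e^{-(t-t_0+1)/R^2}\right).
$$
It is at most $\varepsilon$ in $\mathcal C:=\mathcal C_{h^{11}/2}(x_0,t_0)$.

*The odd part.* It vanishes on the plane of reflection. By Lemma 5.2(a) it is bounded by $C\varepsilon^{-\beta}$ for $r\ge2\varepsilon/h$. In the planar half annulus $2\varepsilon/h<r<R$, the harmonic measures of the outer and inner arcs are at most $Cr/R$ and $C\varepsilon/(hr)$. Hence
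$$
|y_o|\le ChX+C\frac{\varepsilon^{1-\beta}}{hr}\quad\text{in }\mathcal C .
$$
This includes the points of $\mathcal C$ with $r\le2\varepsilon/h$, because they satisfy $s\ge s_*+w$. The mean of $1/r$ over $\mathcal C$ is at most $Ch^{-11}$. The mean value inequality for subcaloric functions gives
$$
|y_o(x_0,t_0)|\le ChX+C\varepsilon^{1-\beta}h^{-12}.
$$

*The even part.* Remove from $Z_0$ the ball $\bar B(x_*,2w)$ and the two cylinders $\{r_\pm\le\varepsilon+\varepsilon^3,\ s\le s_*\}$. By Lemma 5.2, $|y_e|\le C\varepsilon^{-\beta}$ on the remaining domain. On the exposed surfaces of the two cylinders the profiles $\pm P$ cancel, so $|y_e|\le C\varepsilon$ there.

Let $S$ be a segment of length $h^{11}$ on the axis of the positive wire, contained in $\{s\le s_*-w\}\cap B(x_0,4h^{11})$. Define
$$
\Phi_S(x)=\int_S\frac{dl(x')}{|x-x'|}.\tag{5.5}
$$
On the remaining domain $\Phi_S$ is harmonic and at most $C'j$. Moreover $\Phi_S\le2h$ on $\{r=R\}$, and $\Phi_S(x_0)\ge1/4$. We may therefore use the barrier
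$$
X\Big(1-\frac{\Phi_S-2h}{C'j}\Big)+C\varepsilon+\frac{C\varepsilon^{-\beta}w}{|x-x_*|}.
$$
Since $|x_0-x_*|\ge h^{11}$, it gives $|y_e(x_0,t_0)|\le(1-c/j)X+C\varepsilon^{1-\beta}h^{-22}$. Adding the two estimates proves the lemma, because $h=o(1/j)$. ∎

### 5.2. The cage.

*Proof of Theorem 3.1.* Let $T$ be large, and let $j$ be the largest index with $\gamma\varepsilon_jT/\mu\ge3r_0$. Write $h=h_j$ and $\varepsilon=\varepsilon_j$, so that $\varepsilon$ is comparable to $1/T$.

Cables of generation $j$ have $s_*=\ell$. Those of generation at least $j+2$ have $s_*+w\le r_0/4$. Those of generation less than $j$ stay at distance $c/j^2$ from $\{\rho\le1/(2j)\}$.

Let $\mathcal T$ be the union of the tubes of generations $j$ and $j+1$. For $0\le k\le j^4$ put
$$
\rho_k=\frac1{2j}-20kh,\qquad t_k=T-3(j^4-k),
$$
$$
X_k=\sup\{|y(x,t)|:\ \rho(x)\le\rho_k,\ x\notin\operatorname{int}\mathcal T,\ t_k\le t\le T\}.
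$$
For large $j$, all the surfaces $\{\rho=\rho_k\}$ lie in $\mathcal L_j$, and $t_0\ge T-1/h$.

*Step I - An initial bound.* Apply Lemma 5.1 to $|y|$, with $F$ the union of $\{\rho\ge r_0\}$ and the parts $\{s\le s_*+w\}$ of all wires. A point with $d>\theta D>0$ lies in a wire of some generation $l$, beyond its part in $F$. There $D\le\varepsilon_l/\theta$, and $|y|\le C\varepsilon_l^{-\beta}$ by Lemma 5.2(a).

Thus $|y|\le CD^{-\beta}$ in $Q_T$. Since $D\ge ch^{11}$ on the set defining $X_0$, we have $X_0\le Ch^{-11}$.

*Step II - Contraction.* Lemma 5.3 shows that
$$
|y|\le Y:=X_k-M+\delta,\qquad\text{where }M=\frac cjX_k,\quad\delta=C\varepsilon^{1-\beta}h^{-22},
$$
on $\partial\mathcal T\cap\{\rho\le\rho_k-h\}$ for $t_k+1\le t\le T$. Here we used that the surface $\{r=h^{10}\}$ in that lemma lies in the sleeve of its cable, and hence outside $\mathcal T$.

Define $v=(|y|-Y)^+$ outside $\mathcal T$ and $v=0$ in $\mathcal T$. This function is subcaloric and at most $M$ in $\{\rho<\rho_k-h\}\times(t_k+1,T]$.

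Let $\rho(x)=\rho_{k+1}$ and $x\notin\mathcal T$. Some endpoint $\hat x$ of generation $j$ lies within $h$ of $x$. Let $S$ be the final piece of length $h$ of the segment $[o,\hat x]$. The potential (5.5) is at least $1/2$ at $x$, at most $1/8$ on $\partial B(x,10h)$, and at most $C'j$ outside $\mathcal T$.

In $B(x,10h)\setminus\mathcal T$, compare $v$ with $M\big(1-(\Phi_S-1/8)/(C'j)\big)$. After one unit of time the initial values contribute at most $CMe^{-c/h^2}$. Hence
$$
v\le(1-c'/j)M\quad\text{on }\{\rho=\rho_{k+1}\}\times[t_k+2,T].
$$
Inside this surface, the function $(v-(1-c'/j)M)^+$ is subcaloric, has zero boundary values, and is at most $c'M/j$. Comparison with the heat flow of $\chi_\Omega$ in $\mathbb R^3$ reduces this bound by a fixed factor after one more unit of time. So $v\le(1-c''/j)M$ on $\{\rho\le\rho_{k+1}\}\times[t_{k+1},T]$, and
$$
X_{k+1}\le(1-c/j^2)X_k+\delta .
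$$

*Step III - Conclusion.* The tubes do not meet $\omega_s$. After $j^4$ steps we obtain
$$
\|y(T)\|_{L^\infty(\omega_s)}\le Ch^{-11}e^{-cj^2}+Cj^2\delta\le C\varepsilon^{1-\beta-23/N}\le CT^{-\sigma}.\qquad∎
$$

*Proof of Corollary 3.2.* Take $y_0\in C_c^\infty(\Omega)$ from Lemma 4.2, let $y$ be the uncontrolled solution, and set $y_d=y|_{Q_s}$. By Theorem 3.1, $y_d\in L^2(Q_s)\cap L^\infty(Q_s)$. The pair $(y,0)$ has zero cost on $(0,T)$, so it is the unique solution of $(\mathrm P_T)$. Its state grows exponentially.

The state $(1-t)^+y_0$ is produced by a bounded control supported in $\Omega\times[0,1]$. Hence $\mathcal A_{ad}\ne\emptyset$ for large $k$.

Every pair in $\mathcal A_{ad}$ has a bounded state, so its control satisfies $\kappa_+(y_0,u)=0$. On the other hand $\kappa_+(y_0,0)>0$, and $\kappa_+(y_0,\cdot)$ is continuous on $\mathcal U_{ad}$ for the $L^2(Q)$ norm. All these controls therefore satisfy $\|u\|_{L^2(Q)}\ge c>0$, and $\inf(\mathrm P)\ge\nu c^2/2$. ∎
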